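\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\tn}{\tilde n}
\newcommand{\ett}{\eta_\theta}
\newcommand{\etw}{\eta_w}
\newcommand{\bt}{\beta_\theta}
\newcommand{\bw}{\beta_w}
\newcommand{\btw}{\beta_{\theta w}}
\newcommand{\nt}{\nabla_\theta}
\newcommand{\FERMI}{\mathrm{FERMI}}

\title{A Short Convergence Proof for Private and Fair Learning\\ From Decentralized Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

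\begin{document}
\maketitle

\begin{abstract}
Institutions that train a model together may want it to treat demographic groups fairly, while no institution's messages expose an individual. Gupta, Poornash, Lowy and Razaviyayn (2024) proposed the SteFFLe algorithm for this task and bounded its stationarity gap for nonconvex losses. Their proof uses six lemmas to follow the moving maximizer of a min-max problem. We prove their theorem from \emph{one elementary lemma} that does not follow the maximizer. We write the textbook inequalities for a descent step and an ascent step against an arbitrary dual point, add them, and maximize over that point. The argument needs no Lipschitz bound on the maximizer, no smoothness of the max function, no co-coercivity and no error recursion. It also gives their general bound for nonconvex-strongly concave problems, with the same step sizes and condition numbers. As a byproduct, the rate holds for every minibatch size.
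\end{abstract}

\section{Introduction}

A model that screens patients or loan applicants can treat demographic groups unequally. Correcting this during training requires knowing who belongs to which group. That information is confidential, and it is often spread over ``silos,'' such as hospitals, that trust neither one another nor a server. \emph{Inter-silo record-level differential privacy} (ISRL-DP) is designed for this situation: everything a silo sends must be differentially private \citep{lr23}.

\citet{gplr24} gave an ISRL-DP fair learning algorithm, SteFFLe, which runs noisy projected stochastic gradient descent ascent (SGDA) on a min-max form of a fairness-regularized loss. With $N$ silos of $\tn$ records each and dimension $d$, their main theorem bounds the expected squared gradient at the output by $\mathcal O\big(\sqrt{d\ln(1/\delta)}/(\varepsilon\tn\sqrt N)\big)$. They deduce it from a general theorem about $\min_\theta\max_{w\in\WW}F(\theta,w)$, where $F$ is strongly concave in $w$. Write $\Phi(\theta)$ for the inner maximum and $w^*(\theta)$ for the point attaining it.

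\paragraph{Prior work.}
We know of two approaches to such theorems. The first \emph{tracks the maximizer}. One shows that $w^*$ is Lipschitz and hence that $\Phi$ is smooth, derives an inexact descent inequality for $\Phi$, shows that an ascent step contracts $\|w-w^*(\theta)\|$, and bounds how much the descent step undoes this contraction. The approach is due to \citet{ljj20} and was streamlined by \citet{ljj25}. It is the one followed by \citet{lgr23} and \citet{gplr24}. \citet{csy21} avoid unrolling the resulting recursion by using the potential $\Phi+c\|w-w^*\|^2$, but they still need each of the estimates just listed.

The second approach uses the \emph{gap potential} $\Phi+c(\Phi-F)$ \citep{ykh20,yolh22}; see \citet{lnpz26} and \citet{lkk26} for recent deterministic and continuous-time uses. The stochastic analysis of \citet{yolh22} again rests on smoothness of $\Phi$, together with a Polyak--\L ojasiewicz (PL) inequality. It does not treat projection, and its sample complexity has the fourth power of the condition number, whereas the general theorem of Gupta et al.\ corresponds to the third. \citet{ha26} shows that SGDA cannot avoid the fourth power under the PL inequality alone.

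\paragraph{Contributions.}
Both approaches estimate $\Phi$ and a dual error separately, and then reconcile the two estimates. We ask:
\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
Can the convergence of private SGDA be proved without studying how $\Phi$ or $w^*$ changes along the iterates?
\end{minipage}}
\end{center}
It can, by means of the potential
\begin{equation}\label{eq:V}
V(\theta,w):=\max_{v\in\WW}\big\{F(\theta,v)+c\|v-w\|^2\big\},
\end{equation}
in which the squared distance is \emph{inside} the maximum. We obtain:
\begin{enumerate}
\item \textbf{A one-lemma proof.} Lemma~\ref{lem:step} bounds the expected change of $V$ in one round, directly from the definitions of smoothness, strong concavity and projection. Summing it proves both the main theorem and the general min-max bound of Gupta et al.
\item \textbf{Fewer hypotheses and any batch size.} In the general bound, the maximizer may lie on the boundary of $\WW$, and only the average objective has to be strongly concave. With smaller steps, the rate holds for every batch size. Small steps have been used for this purpose without privacy by \citet{csy21} and \citet{yolh22}.
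\end{enumerate}

The ingredients are classical. As a function of $w$, \eqref{eq:V} is the farthest-point, or Klee, envelope of $-F(\theta,\cdot)$ \citep{wang10}. Envelopes serve as potentials elsewhere, notably the Moreau envelope in \citet{dd19}. Our ascent inequality is the usual one for projected stochastic gradient methods \citep{lan12}. Maximizing over a comparison point at the end is standard for convex-concave problems \citep{njls09}, and comparing a noisy projection with a noiseless one appears in \citet{glz16}. What we have not seen before is the use of \eqref{eq:V} to analyze SGDA.

\section{Problem Setting and Preliminaries}

Each silo $j\in[N]$ holds $\tn$ records $z=(x,y,s)$, with features $x$, label $y\in[l]$ and sensitive attribute $s\in[k]$. We write $\widehat\E$ for the average over all $N\tn$ records. Given $\theta\in\R^{d_\theta}$, the model predicts label $u$ with probability $\FF_u(x,\theta)$ and incurs loss $\ell(\theta,x,y)$. The empirical joint distribution of prediction and attribute is
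\[
\hat p(u,r):=\widehat\E\big[\FF_u(x,\theta)\mathbf 1_{\{s=r\}}\big],
\]
with marginals $\hat p_{\widehat Y}$ and $\hat p_S$. Demographic parity \citep{dwork12} asks that $\hat p$ be a product distribution. The objective of \citet{fermi} penalizes its $\chi^2$ divergence from the product of its marginals, with a weight $\lambda>0$:
\[
\FERMI(\theta):=\widehat\E\,\ell(\theta,x,y)+\lambda\bigg(\sum_{u,r}\frac{\hat p(u,r)^2}{\hat p_{\widehat Y}(u)\,\hat p_S(r)}-1\bigg).
\]

\begin{definition}[ISRL-DP for sensitive attributes]
An algorithm is $(\varepsilon,\delta)$-ISRL-DP if the following holds for each silo, whatever data the other silos hold. If $\mathsf T$ and $\mathsf T'$ are the transcripts of its messages on two local data sets that differ in one sensitive attribute, then $\mathbb P(\mathsf T\in O)\le e^\varepsilon\,\mathbb P(\mathsf T'\in O)+\delta$ for every measurable $O$.
\end{definition}

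Like Gupta et al., we treat $\hat p_S$ as a fixed public input. Throughout, $\varepsilon>0$ and $\delta\in(0,1)$. Norms are Euclidean or Frobenius, except that Jacobians carry the operator norm.

\begin{assumption}\label{ass:fair}
\leavevmode
\begin{enumerate}
\item For all $x,y$, the loss $\ell(\cdot,x,y)$ is $L_\ell$-Lipschitz with $\beta_\ell$-Lipschitz gradient, and $\FF(x,\cdot)$ has a $\beta_\FF$-Lipschitz Jacobian.
\item $\hat p_S(r)\ge\rho>0$ and $\hat p_{\widehat Y}(u)\ge\gamma>0$ for all $r,u,\theta$, and $\FERMI(\theta_0)-\inf\FERMI\le\Delta$.
\end{enumerate}
\end{assumption}

Part 1 is the displayed hypothesis of \citet[Theorem~3.4]{gplr24}, and part 2 spells out their standing conditions. They state the bound $\rho$. The bounds $\gamma$ and $\Delta$ enter through their Theorem~C.2, which requires a finite initial gap and a modulus of strong concavity that is uniform in $\theta$. By \eqref{eq:square} below, such a modulus exists exactly when $\gamma$ does. The bound $\gamma$ is also explicit in \citet[Theorem~1]{fermi}, the work they cite for strong concavity. We make no claim without it.

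The map $\FF(x,\cdot)$ is automatically $L_\FF$-Lipschitz for some $L_\FF\le\sqrt2+\beta_\FF/2$. Indeed, if $J$ is its Jacobian at $\theta$ and $e$ is a unit vector, then $\|Je\|\le\|\FF(x,\theta+e)-\FF(x,\theta)\|+\beta_\FF/2$.

\section{Private and Fair Federated ERM}

We first recall the min-max formulation of \citet{fermi}. For $W\in\R^{k\times l}$ with columns $W_u$, let
\[
\phi_s(W)_u:=\frac{2W_{su}}{\sqrt{\hat p_S(s)}}-\|W_u\|^2,\qquad
\psi(\theta,W;z):=\langle\FF(x,\theta),\phi_s(W)\rangle-1 .
\]
Then $\widehat\E\,\psi=\sum_{u,r}\big(2\hat p(u,r)\hat p_S(r)^{-1/2}W_{ru}-\hat p_{\widehat Y}(u)W_{ru}^2\big)-1$, and completing squares gives
\begin{equation}\label{eq:square}
\widehat\E[\ell+\lambda\psi]=\FERMI(\theta)-\lambda\sum_u\hat p_{\widehat Y}(u)\,\|W_u-W^*_u\|^2,
\qquad W^*_{ru}:=\frac{\hat p(u,r)}{\hat p_{\widehat Y}(u)\sqrt{\hat p_S(r)}} .
\end{equation}
Let $\WW$ be a closed ball of radius $R$ about the origin that contains $W^*$ for every $\theta$. Each column of $W^*$ has norm at most $\rho^{-1/2}$, so $R=\sqrt{l/\rho}$ always works.

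\subsection{SteFFLe and Its Guarantees}

Algorithm~\ref{alg:steffle} is the method of Gupta et al. Batches are drawn uniformly, with or without replacement, and $m=\tn$ means that the whole local data set is used. All batches and noises are independent.

\begin{algorithm}[ht]
\caption{SteFFLe \citep{gplr24}}\label{alg:steffle}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\theta_0$, $W_0=0$, steps $\ett,\etw$, batch size $m$, rounds $T$, noise levels $\sigma_\theta,\sigma_w$.
\FOR{$t=0,\dots,T-1$}
\STATE Each silo $j$ averages $\nt\ell$, $\nt\psi$ and $\nabla_W\psi$ at $(\theta_t,W_t)$ over a batch of $m$ records.
\STATE It adds $\mathcal N(0,\sigma_\theta^2I)$ to the second average and $\mathcal N(0,\sigma_w^2I)$ to the third, and sends the three results $g_j,h_{j,\theta},h_{j,w}$.
\STATE The server sets $\theta_{t+1}=\theta_t-\frac{\ett}{N}\sum_j(g_j+\lambda h_{j,\theta})$ and $W_{t+1}=\Pi_\WW\big(W_t+\frac{\lambda\etw}{N}\sum_jh_{j,w}\big)$.
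\ENDFOR
\STATE \textbf{Return} $\hat\theta_T$, drawn uniformly from $\theta_1,\dots,\theta_T$.
\end{algorithmic}
\end{algorithm}

Put $G_w:=2(\rho^{-1/2}+R)$ and $G_\theta:=L_\FF RG_w$. Coordinate $u$ of $\phi_s$ depends only on column $u$, and its gradient has norm at most $G_w$ on $\WW$. So $\phi_s$ is $G_w$-Lipschitz on $\WW$. Since $\phi_s(0)=0$, on $\WW$ we have
\begin{equation}\label{eq:G}
\|\phi_s\|\le RG_w,\qquad\|\nt\psi\|\le G_\theta,\qquad\|\nabla_W\psi\|\le G_w .
\end{equation}
For a constant $c_0$, consider the noise levels
\begin{equation}\label{eq:noise}
\sigma_\theta^2=\frac{c_0G_\theta^2\,T\ln(1/\delta)}{\varepsilon^2\tn^2},\qquad
\sigma_w^2=\frac{c_0G_w^2\,T\ln(1/\delta)}{\varepsilon^2\tn^2}.
\end{equation}
The levels proposed by Gupta et al.\ are at most \eqref{eq:noise} with $c_0=16$. Privacy is a separate and routine matter, which we include so that the result is complete.

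\begin{theorem}[Privacy]\label{thm:privacy}
Grant Assumption~\ref{ass:fair}, let $\varepsilon\le2\ln(1/\delta)$, and use the noise levels \eqref{eq:noise}. If $m=\tn$ and $c_0\ge32$, then Algorithm~\ref{alg:steffle} is $(\varepsilon,\delta)$-ISRL-DP. The same holds for $m<\tn$ if $c_0\ge3200$, $T\ge\varepsilon\tn^2/(4m^2)$, sampling is without replacement, and $g_j$ is computed on its own independent batch.
\end{theorem}

The proof is in Appendix~\ref{app:privacy}; we have not optimized the constants. We ask for a separate batch because subsampling improves privacy only when the sample is secret, and the noiseless message $g_j$ could identify it. The main theorem holds with or without this change.

\begin{theorem}[Utility; {\citealp[Theorems~3.4 and~C.9]{gplr24}}]\label{thm:main}
Grant Assumption~\ref{ass:fair}, and let the noise levels be at most \eqref{eq:noise}. For every $m\in[\tn]$ and every sufficiently large $T$, there are step sizes for which Algorithm~\ref{alg:steffle} satisfies
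\[
\E\|\nabla\FERMI(\hat\theta_T)\|^2=\mathcal O\bigg(\frac{\sqrt{\max(d_\theta,kl)\ln(1/\delta)}}{\varepsilon\tn\sqrt N}\bigg).
\]
The implied constant depends only on $c_0$, $R$, $\lambda$ and the constants in Assumption~\ref{ass:fair}.
\end{theorem}

The step sizes and the threshold for $T$ are explicit (Theorem~\ref{thm:general}(b)) and depend on the data only through these constants. In particular, for $\varepsilon\le 2\ln(1/\delta)$, $m=\tn$ and $c_0=32$, the unmodified algorithm is private and attains the bound.

\subsection{Idea of the Proof}

Suppose there is no noise, and let $Q_t(v):=F(\theta_t,v)+c\|v-w_t\|^2$. Fix any $v\in\WW$. The descent step decreases $F(\cdot,v)$, up to an error proportional to $\|v-w_t\|^2$. The ascent step shrinks $\|v-w_t\|^2$, up to an error proportional to $\Phi(\theta_t)-F(\theta_t,v)$. For a suitable $c$ and some $\tau\in(0,\frac12]$, the two statements add up to
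\[
Q_{t+1}(v)\le(1-\tau)\,Q_t(v)+\tau\,\Phi(\theta_t)-\tfrac{\ett}{4}\|\nt F(\theta_t,w_t)\|^2 .
\]
This holds for \emph{every} $v$, so we may maximize both sides without asking where the maximum has moved. Thus $V$ falls by at least $\tau(V-\Phi)+\frac{\ett}4\|\nt F\|^2$, which in turn is at least $\frac{\ett}8\|\nabla\Phi\|^2$. Noise adds a term that is Lipschitz in $v$, and since $Q_t$ is strongly concave, this term costs only a variance. Appendix~\ref{app:utility} gives the full proof, which takes the place of Lemmas~C.3--C.8 of Gupta et al.\ and of the double summation that follows them.

\section{Conclusion and Discussion}

The convergence of SteFFLe follows from a single inequality for the potential \eqref{eq:V}. Privacy, sampling and the number of silos affect it only through two variances. The same inequality therefore applies to any arrangement of the data that gives the server unbiased gradients of bounded variance. Strong concavity is essential to our argument, as it is to the original one. We leave open the best rate for SteFFLe when some predicted label can become arbitrarily rare.

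\appendix

\section{SteFFLe: Proof of Privacy}\label{app:privacy}

The convergence proof does not depend on this appendix. Let $D_\alpha$ denote R\'enyi divergence of order $\alpha>1$. For a mechanism, it is taken between the outputs on two inputs that differ in one record. We use two published results.
\begin{enumerate}
\item \citep{mironov17} We have $D_\alpha\big(\mathcal N(x,\sigma^2I)\,\|\,\mathcal N(x',\sigma^2I)\big)=\alpha\|x-x'\|^2/(2\sigma^2)$. Bounds on $D_\alpha$ add under adaptive composition and survive post-processing. A bound $D_\alpha\le\varepsilon'$ implies $\big(\varepsilon'+\frac{\ln(1/\delta)}{\alpha-1},\delta\big)$-DP.
\item \citep[special case of the subsampling theorem]{bdrs18} Suppose a mechanism on $m$ records has $D_\alpha\le\alpha\varrho$ for all $\alpha>1$, where $\varrho\le0.1$. Apply it to a uniformly random $m$-subset of $\tn$ records, where $q:=m/\tn\le0.1$. The result has $D_\alpha\le13q^2\alpha\varrho$ for $1<\alpha<\ln(1/q)/(4\varrho)$.
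\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
Fix a silo, and fix the data and randomness of all the others. Then $(\theta_t,W_t)$ is a function of this silo's earlier messages. Given these, $g_j$ does not depend on the sensitive attributes and is independent of $(h_{j,\theta},h_{j,w})$, so it adds no divergence. Put $\Lambda:=\ln(1/\delta)$, $q:=m/\tn$ and $\alpha:=1+2\Lambda/\varepsilon\le4\Lambda/\varepsilon$. By the first result, it suffices to show that the transcript has $D_\alpha\le\varepsilon/2$.

By \eqref{eq:G}, changing one record moves the two sensitive batch averages by at most $2G_\theta/m$ and $2G_w/m$. On a given batch, one round therefore has $D_{\alpha'}\le\alpha'\varrho$ for all $\alpha'>1$, where
\[
\varrho:=\frac{4\varepsilon^2}{c_0q^2T\Lambda},\qquad\text{so that}\qquad Tq^2\alpha\varrho\le\frac{16\varepsilon}{c_0}.
\]
If $q=1$, the total is at most $16\varepsilon/c_0$. If $0.1<q<1$, it is at most $T\alpha\varrho\le1600\varepsilon/c_0$, even when the batches are disclosed. If $q\le0.1$, the condition on $T$ gives $\alpha\varrho\le64/c_0\le0.02$. The second result then applies, and the total is at most $208\varepsilon/c_0$. In each case the total is at most $\varepsilon/2$.
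\end{proof}

\section{SteFFLe: Proof of Utility}\label{app:utility}

\subsection{Noisy Federated SGDA for Nonconvex-Strongly Concave Problems}

Let $F(\theta,w):=\widehat\E f(\theta,w;z)$ for a differentiable $f$, and let $\Phi(\theta):=\max_{w\in\WW}F(\theta,w)$.

\begin{assumption}\label{ass:gen}
The following hold on $\R^{d_\theta}\times\WW$, with positive constants.
\begin{enumerate}
\item $\WW\subset\R^{d_w}$ is compact and convex with diameter at most $D$, and $\Phi(\theta_0)-\inf\Phi\le\Delta$.
\item $\|\nt f\|\le L_\theta$ and $\|\nabla_wf\|\le L_w$ for every record.
\item $\nt F$ is $\bt$-Lipschitz in $\theta$ and $\btw$-Lipschitz in $w$.
\item $F(\theta,\cdot)$ is $\mu$-strongly concave and has $\bw$-Lipschitz gradient, where $\mu\le\bw$.
\end{enumerate}
\end{assumption}

Unlike \citet[Assumption~C.1]{gplr24}, we do not need $\nabla_wF$ to vanish at the maximizer. Danskin's theorem \citep{danskin66} states that if $\WW$ is compact, $F$ and $\nt F$ are continuous, and the maximizer $w^*(\theta)$ is unique, then $\Phi$ is differentiable and
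\begin{equation}\label{eq:danskin}
\nabla\Phi(\theta)=\nt F(\theta,w^*(\theta)).
\end{equation}
We use it only to identify the quantity being bounded. For $\FERMI$, it can be read off from \eqref{eq:square}.

Noisy federated SGDA starts from $(\theta_0,w_0)$ with $w_0\in\WW$. In each round, every silo averages $\nt f$ and $\nabla_wf$ over a batch of size $m$ and adds $\mathcal N(0,\tilde\sigma_\theta^2I)$ and $\mathcal N(0,\tilde\sigma_w^2I)$, respectively. The server averages over the silos, takes a descent step of size $\ett$ in $\theta$, and takes a projected ascent step of size $\etw$ in $w$. The output $\hat\theta_T$ is uniform on $\theta_1,\dots,\theta_T$. Appendix~\ref{app:privacy} applies to this algorithm too, with $(L_\theta,L_w)$ in place of $(G_\theta,G_w)$.

Put $\kappa:=\bw/\mu$, $\beta:=\bt+\btw^2/\mu$ and $\omega:=\btw\sqrt\kappa/\bw$. The effects of initialization, privacy and minibatching are measured by
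\[
A:=\kappa(\beta\Delta+\btw^2D^2),\qquad
P:=\frac{\sqrt{\ln(1/\delta)}}{\varepsilon\tn\sqrt N}\big(L_\theta\sqrt{d_\theta}+\omega L_w\sqrt{d_w}\big),\qquad
M:=\frac{\mathbf 1_{\{m<\tn\}}}{mN}\big(L_\theta^2+\omega^2L_w^2\big).
\]

\begin{theorem}\label{thm:general}
Grant Assumption~\ref{ass:gen}, and suppose that $\tilde\sigma_\theta^2/L_\theta^2$ and $\tilde\sigma_w^2/L_w^2$ are at most $c_0T\ln(1/\delta)/(\varepsilon\tn)^2$. For $a\in(0,1]$, take $\ett=a/(16\kappa\beta)$ and $\etw=a/\bw$. Then
\begin{equation}\label{eq:general}
\E\|\nabla\Phi(\hat\theta_T)\|^2\le128\Big(\frac{A}{aT}+c_0\,aTP^2+aM\Big).
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] If $a=1$ and $T=\Theta(\sqrt A/P)$, the bound is $\mathcal O\big((1+c_0)\sqrt A\,P+M\big)$.
\item[(b)] For any $m$, if $T\ge\max(\sqrt A/P,\,M/P^2)$ and $a=\sqrt A/(PT)$, the bound is at most $128(2+c_0)\sqrt A\,P$.
\end{enumerate}
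\end{theorem}

Part (a) is the first bound of \citet[Theorem~C.2]{gplr24}, with their step sizes. Their printed value of $T$ omits the factor $\ln(1/\delta)^{-1/2}$ that balances the first two terms of \eqref{eq:general}. Their second bound, $\mathcal O(\sqrt A\,P)$, follows from (a) once $m$ is large enough that $M\le\sqrt A\,P$, and from (b) for all $m$.

\begin{lemma}[One round]\label{lem:step}
Grant Assumption~\ref{ass:gen}. Let $0<\etw\le1/\bw$ and $0<\ett\le\mu\etw/(4\beta)$, and define $V$ by \eqref{eq:V} with $c:=\ett\btw^2/(\mu\etw)$. Fix $\theta$ and $w\in\WW$, and write $g:=\nt F(\theta,w)$ and $h:=\nabla_wF(\theta,w)$. Let
\[
\theta^+:=\theta-\ett(g+\xi),\qquad w^+:=\Pi_\WW\big(w+\etw(h+\zeta)\big),
\]
where $\xi,\zeta$ are possibly dependent mean-zero random vectors with $\E\|\xi\|^2\le\nu_\theta$ and $\E\|\zeta\|^2\le\nu_w$. Then
\[
\E V(\theta^+,w^+)\le V(\theta,w)-\frac{\ett}8\|\nabla\Phi(\theta)\|^2+4\beta\ett^2\nu_\theta+6c\etw^2\nu_w .
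\]
\end{lemma}

\begin{proof}
Let $Q(v):=F(\theta,v)+c\|v-w\|^2$, and define $Q^+$ likewise from $(\theta^+,w^+)$. Abbreviate $V=V(\theta,w)$ and $\Phi=\Phi(\theta)$, and put $\tau:=\mu\etw/2$. The hypotheses give
\[
\tau\le\tfrac12,\qquad c\le\tfrac\mu4,\qquad\bt\ett\le\tfrac14,\qquad\tau c=\tfrac12\ett\btw^2 .
\]

\emph{Step 1: compare with an arbitrary $v\in\WW$.}
We have $2\langle\nt F(\theta,v),g\rangle\ge\|g\|^2-\|\nt F(\theta,v)-g\|^2\ge\|g\|^2-\btw^2\|v-w\|^2$. So smoothness of $F(\cdot,v)$ gives
\begin{equation}\label{eq:descent}
F(\theta^+,v)\le F(\theta,v)+\tau c\|v-w\|^2-\ett\langle\nt F(\theta,v),\xi\rangle+U,
\end{equation}
where $U:=-\frac{\ett}2\|g\|^2+\frac{\bt\ett^2}2\|g+\xi\|^2$ does not depend on $v$.

For the ascent step, we use the optimality condition for the projection, and then smoothness and strong concavity of $F(\theta,\cdot)$ at $w$:
\begin{align*}
\|v-w^+\|^2&\le\|v-w\|^2-\|w^+-w\|^2+2\etw\langle h+\zeta,\,w^+-v\rangle,\\
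\langle h,w^+-v\rangle&\le F(\theta,w^+)-F(\theta,v)+\tfrac{\bw}2\|w^+-w\|^2-\tfrac\mu2\|v-w\|^2 .
\end{align*}
Since $\etw\bw\le1$ and $F(\theta,w^+)\le\Phi$, these yield
\begin{equation}\label{eq:ascent}
\|v-w^+\|^2\le(1-2\tau)\|v-w\|^2+2\etw\big(\Phi-F(\theta,v)\big)+2\etw\langle\zeta,w^+-v\rangle .
\end{equation}
Add $c$ times \eqref{eq:ascent} to \eqref{eq:descent}. As $2c\etw\le\tau$ and $\Phi\ge F(\theta,v)$, we obtain
\begin{equation}\label{eq:key}
Q^+(v)\le(1-\tau)Q(v)+\tau\Phi+U+\err(v),\qquad
\err(v):=2c\etw\langle\zeta,w^+-v\rangle-\ett\langle\nt F(\theta,v),\xi\rangle .
\end{equation}

\emph{Step 2: maximize over $v$.}
The function $Q$ is nonrandom and $(\mu/2)$-strongly concave. Let $\bar v$ be its maximizer on $\WW$, so that $Q(v)\le V-\frac\mu4\|v-\bar v\|^2$. The function $\err$ is Lipschitz with constant $K:=2c\etw\|\zeta\|+\ett\btw\|\xi\|$. Since $1-\tau\ge\frac12$ and $Kr-\frac\mu8r^2\le2K^2/\mu$ for all $r$, \eqref{eq:key} implies
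\begin{equation}\label{eq:max}
V(\theta^+,w^+)\le V-\tau(V-\Phi)+U+\err(\bar v)+2K^2/\mu .
\end{equation}

\emph{Step 3: take expectations.}
Taking $v=w^*(\theta)$ in \eqref{eq:V} and using \eqref{eq:danskin} gives
\[
\tau(V-\Phi)\ge\tau c\|w^*(\theta)-w\|^2\ge\tfrac{\ett}2\|\nabla\Phi(\theta)-g\|^2 .
\]
The noises have mean zero and $\Pi_\WW$ is nonexpansive, so
\begin{align*}
\E\,U&\le-\tfrac{\ett}4\|g\|^2+\tfrac12\bt\ett^2\nu_\theta,\\
\E\,\err(\bar v)&=2c\etw\,\E\big\langle\zeta,\,w^+-\Pi_\WW(w+\etw h)\big\rangle\le2c\etw^2\nu_w,\\
2\,\E K^2/\mu&\le16c^2\etw^2\nu_w/\mu+4\ett^2\btw^2\nu_\theta/\mu\le4c\etw^2\nu_w+4\ett^2\btw^2\nu_\theta/\mu .
\end{align*}
Insert these four bounds into \eqref{eq:max} and use $\|g\|^2+\|\nabla\Phi(\theta)-g\|^2\ge\frac12\|\nabla\Phi(\theta)\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The mean of $m$ uniform draws from a list of vectors of norm at most $G$ has variance at most $G^2/m$. This also holds without replacement, since distinct draws then have nonpositive covariance. Given the past, the errors of the $N$ silos are independent and have mean zero. Hence Lemma~\ref{lem:step} applies conditionally to each round, with $\ett=\mu\etw/(16\beta)$ and
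\[
\nu_\theta=\frac1N\Big(d_\theta\tilde\sigma_\theta^2+\mathbf 1_{\{m<\tn\}}\frac{L_\theta^2}m\Big),\qquad
\nu_w=\frac1N\Big(d_w\tilde\sigma_w^2+\mathbf 1_{\{m<\tn\}}\frac{L_w^2}m\Big).
\]
These satisfy $\nu_\theta+\omega^2\nu_w\le c_0TP^2+M$.

Sum the lemma over $t=0,\dots,T$, imagining one extra round so that $\theta_T$ is included. We have $V(\theta_0,w_0)\le\Phi(\theta_0)+cD^2$, $V\ge\inf\Phi$ and $T+1\le2T$. Therefore
\[
\E\|\nabla\Phi(\hat\theta_T)\|^2\le\frac{8(\Delta+cD^2)}{\ett T}+64\beta\ett\nu_\theta+\frac{96c\etw^2}{\ett}\nu_w .
\]
Substituting $\ett=a/(16\kappa\beta)$, $c/\ett=\kappa\btw^2/a$ and $c\etw^2/\ett=a\omega^2$, and using $\kappa\ge1$, gives \eqref{eq:general}. Parts (a) and (b) follow by substitution.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Algorithm~\ref{alg:steffle} is noisy federated SGDA for $f=\ell+\lambda\psi$, with $d_w=kl$, $\tilde\sigma_\theta=\lambda\sigma_\theta$ and $\tilde\sigma_w=\lambda\sigma_w$. By \eqref{eq:square} and the choice of $\WW$, we have $\Phi=\FERMI$, and we may take $\mu=2\lambda\gamma$, $\bw=2\lambda$ and $D=2R$. Next, $\nt\psi=J^\top\phi_s(W)$, where $J$ is the Jacobian of $\FF(x,\cdot)$ and $\phi_s$ is $G_w$-Lipschitz. With \eqref{eq:G}, this gives the rest of Assumption~\ref{ass:gen}:
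\[
L_\theta=L_\ell+\lambda G_\theta,\qquad L_w=\lambda G_w,\qquad
\bt=\beta_\ell+\lambda\beta_\FF RG_w,\qquad\btw=\lambda L_\FF G_w .
\]
The noise condition of Theorem~\ref{thm:general} follows from \eqref{eq:noise}. If $g_j$ has its own batch, a silo's sampling variance in $\theta$ is at most $(L_\ell^2+\lambda^2G_\theta^2)/m\le L_\theta^2/m$, so the same $\nu_\theta$ applies. Theorem~\ref{thm:general}(b) now gives
\[
\E\|\nabla\FERMI(\hat\theta_T)\|^2\le128(2+c_0)\sqrt A\,(L_\theta+\omega L_w)\,
\frac{\sqrt{\max(d_\theta,kl)\ln(1/\delta)}}{\varepsilon\tn\sqrt N}. \qedhere
\]
\end{proof}

The unregularized case $\lambda=0$ is covered as well. The iterates $\theta_t$ then ignore $W$, and Theorem~\ref{thm:general}(b) applies to $f=\ell$ with $\WW=\{0\}$ and $\mu=\bw=\btw=L_w=D=1$.

\end{document}
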